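# ONE-PASS GUARD-ZONE LEARNING OF A MEAN AT THE OPTIMAL DIMENSION-FREE RATE UNDER A KNOWN VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract** — A guard zone accepts or rejects each training sample on arrival, and the decision is never revised. We show that such a supervisor can attain the error rate of the best off-line robust estimators of a mean. The zone is an ellipsoid whose matrix is a linearly growing allowance *minus* the scatter of the samples already accepted.

We assume a known bound $\sigma^2$ on the second moment of the class, in every direction, about the centre of the zone. Wrong samples are arbitrary and may depend on the past and the present, but not on the future. If $K_t$ of the first $t$ samples are wrong, then with probability at least $1-\delta$ the error of the running mean is at most

$$(1+4\lambda)\sqrt{\frac{\operatorname{tr}\Sigma}{t}}+\frac{4\sigma}{\lambda}\sqrt{\frac{K_t+\log(3/\delta)}{t}}.$$

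Here $\Sigma$ is the class covariance and $\lambda\le 1/4$ is a fixed zone-controlling parameter. The rule is not told $K_t$, $\delta$ or the length of the stream. For arbitrary sequences, a second zone loses only a logarithm of the dimension, given bounds on the number of wrong samples and on the scatter of the others.

Learning  Guard zone  Mislabelled samples  Robust mean estimation  Sub-Gaussian rates

## 1. INTRODUCTION

Pal, Datta and Dutta Majumder [1] proposed a recognition system that labels its own training samples. It protects each class estimate by a guard zone, an ellipsoid with axes proportional to the estimated standard deviations. They expected the system to perform nearly as well as a fully supervised one.

Pathak and Pal [2] studied its convergence. Their conclusion that the true parameters are reached presupposes that the zone eventually removes all wrong samples, and they left open whether a fixed zone-controlling parameter can be adequate. Later papers varied the size of the zone [3] and compared guarded with unguarded updating [4].

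The question underlying this work is how close a supervisor can come to full supervision when it must decide on each sample at once. Robust statistics now supplies a benchmark. For $t$ samples with covariance $\Sigma$, of which $K$ are corrupted, the optimal error at confidence $1-\delta$ has the order

$$\sqrt{\operatorname{tr}\Sigma/t}+\sqrt{\|\Sigma\|\,(K+\log(1/\delta))/t}.\tag{1}$$

This is due to Lugosi and Mendelson [5, 6]. Polynomial-time estimators were found by Hopkins [7] for $K=0$ and subsequently for corrupted data [8–10]. These methods work on stored samples or stored block means, and choose what to discard after seeing all of them.

The one-pass methods closest to ours give weaker guarantees. Clipping samples by their length [11, 12] leaves a dependence on $\operatorname{tr}\Sigma$ in the confidence term. On-line filtering by length [13, 14] allows each wrong sample an influence comparable to the length of a genuine one, which grows with the dimension $N$. The streaming filter of Diakonikolas, Kane, Pensia and Pittas [15] has dimension-free error and nearly linear memory. However, it requires independent, identically distributed contamination, a given contamination rate $\varepsilon$, and about $N^2/\varepsilon$ samples.

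We show that a single ellipsoidal guard zone attains (1), with a known second-moment bound $\sigma^2$ in place of $\|\Sigma\|$, against wrong samples that do not anticipate the future. The same deterministic rule serves for all $t$, $K$ and $\delta$, and it stores one matrix and a few vectors. We know of no earlier accept-or-reject rule that attains (1).

The constant in front of the first term can also be brought arbitrarily close to 1. With a suitable $\lambda$, the error is at most $1+o(1)$ times the fully supervised root mean square error whenever $K+\log(3/\delta)=o(\operatorname{tr}\Sigma/\sigma^2)$. Lee and Valiant [16] obtained the constant 1 off-line, for uncorrupted data, when $\log^2(1/\delta)=o(\operatorname{tr}\Sigma/\|\Sigma\|)$. Unlike our rule, their estimator and those of [5, 6] need no variance bound.

Several tools are borrowed. Controlling a mean through the largest eigenvalue of the scatter is the principle of spectral filtering [9, 10, 15]. A moving barrier above the eigenvalues was introduced by Batson, Spielman and Srivastava [17] and used on-line by Cohen, Musco and Pachocki [18]. We also use an inequality of Delyon [19] and the method of mixtures [20].

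## 2. THE RECOGNITION SYSTEM

Feature vectors lie in $\mathbb R^N$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order.

### 2.1. *The decision rule*

Labels may be assigned by any classifier built from past data, including the fuzzy classifier of [1]. We fix one class and write $X_1,X_2,\ldots$ for the samples that receive its label.

### 2.2. *Iterative algorithm for parameter estimation*

Fix $\sigma>0$ and $0<\lambda\le 1/4$. Let $c_t$ be the centre of the zone at stage $t$, chosen before $X_t$ is seen. Starting from $S_0=0$, put

$$D_t=\lambda^{-2}\sigma^2\,t\,I-S_{t-1}.\tag{2}$$

The supervisor accepts $X_t$ if and only if

$$(X_t-c_t)'D_t^{-1}(X_t-c_t)\le\tfrac12.\tag{3}$$

Let $A_t=1$ on acceptance and $A_t=0$ otherwise. The updates are

$$S_t=S_{t-1}+A_t(X_t-c_t)(X_t-c_t)',\tag{4a}$$

$$\hat\mu_t=\frac{t-1}{t}\,\hat\mu_{t-1}+\frac1t\,[A_tX_t+(1-A_t)c_t].\tag{4b}$$

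The matrix $D_t$ is always positive definite (Lemma 1). When $c_t=\hat\mu_{t-1}$, equation (4b) is the recursion of [2], in which a rejection leaves the estimate unchanged.

### 2.3. *A model for mislabelled training samples*

At stage $t$ there is a genuine sample $X_t^\circ$, but the system sees only $X_t$. The sample is *wrong* if $X_t\ne X_t^\circ$, and $K_t$ is the number of wrong samples among the first $t$.

Let $(\mathcal F_t)$ be a filtration, and write $E_{t-1}$ for expectation given $\mathcal F_{t-1}$. Put $\mu_t=E_{t-1}X_t^\circ$ and $\bar\mu_t=t^{-1}\sum_{s\le t}\mu_s$. We assume, for all $t$, that

(A1) $X_t$ and $X_t^\circ$ are $\mathcal F_t$-measurable, and $c_t$ is $\mathcal F_{t-1}$-measurable;

(A2) $E_{t-1}[(X_t^\circ-c_t)(X_t^\circ-c_t)']\preceq\sigma^2I$;

(A3) $E_{t-1}\|X_t^\circ-\mu_t\|^2\le\tau^2$, for a constant $\tau$ that need not be known.

An opponent who knows the class, the state of the system and the current genuine sample may thus replace that sample by any vector.

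In the *standard case*, the $X_t^\circ$ have a common law with mean $\mu$ and covariance $\Sigma$, and each is independent of $\mathcal F_{t-1}$. Then $\bar\mu_t=\mu$ and we take $\tau^2=\operatorname{tr}\Sigma$. Suppose that $\|\Sigma\|\le\sigma_0^2$ and that an initial prototype $\hat\mu_0$ lies within distance $R$ of $\mu$. Then (A2) holds for either of the following choices:

(i) $c_t=\hat\mu_0$, with $\sigma^2=\sigma_0^2+R^2$;

(ii) $c_t$ is the point nearest to $\hat\mu_{t-1}$ in the ball of radius $R$ about $\hat\mu_0$, with $\sigma^2=\sigma_0^2+4R^2$.

The model includes the errors made by the classifier itself on independent inputs. For the classifier in force, let $\alpha_t$ be the probability that a sample given the label belongs to another class. Let $\alpha_t^*$ be the probability that a member of the class is given another label. The law of a correctly labelled member is within total variation distance $\alpha_t$ of the conditional law of $X_t$, and within $\alpha_t^*$ of the class law. A maximal coupling therefore places us in the standard case, with conditional probability at most $\alpha_t+\alpha_t^*$ that $X_t$ is wrong.

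## 3. CONVERGENCE OF THE SYSTEM

**Theorem 1.** Assume (A1)–(A3), and let $T\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, for all $t\le T$,

$$t\,\|\hat\mu_t-\bar\mu_t\|\le(1+4\lambda)\,\tau\sqrt T+\frac{4\sigma}{\lambda}\sqrt{T\,(K_t+\log(3/\delta))}.\tag{5}$$

In the standard case, taking $t=T$ gives the bound stated in the abstract.

**Corollary 1.1.** Assume (A1)–(A3). Let $k\ge0$, suppose that $\gamma=\sigma^2(k+\log(3/\delta))/\tau^2\le4^{-4}$, and take $\lambda=\gamma^{1/4}$. For each $t$, outside an event of probability at most $\delta$, the inequality $K_t\le k$ implies

$$\|\hat\mu_t-\bar\mu_t\|\le(1+8\gamma^{1/4})\,\tau/\sqrt t.$$

In the standard case, $\tau/\sqrt t$ is exactly the root mean square error of the average of $t$ genuine samples.

**Corollary 1.2.** Under (A1)–(A3), almost surely,

$$\limsup_{t\to\infty}\|\hat\mu_t-\bar\mu_t\|\le\frac{6\sigma}{\lambda}\Big(\limsup_{t\to\infty}K_t/t\Big)^{1/2}.$$

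In particular, in the standard case $\hat\mu_t\to\mu$ almost surely on the event $K_t/t\to0$.

**Corollary 1.3.** In the standard case with (A2), suppose that only finitely many samples are wrong. Then almost surely only finitely many are rejected, and $\hat\mu_t$ differs from the average of $X_1^\circ,\ldots,X_t^\circ$ by $O(1/t)$.

A poor prototype costs only a preliminary period, of length logarithmic in the bound on its error.

**Corollary 1.4.** In the standard case, let $\|\Sigma\|\le\sigma_0^2$ and $\|\hat\mu_0-\mu\|\le R$, where $R>\sigma_0>0$. Put $J=\lceil\log_2(R/\sigma_0)\rceil$. Run the algorithm afresh on $J$ successive blocks of $n_0$ samples, each containing at most $k$ wrong ones, where

$$n_0\ge\max\{64\tau^2/\sigma_0^2,\ 8192\,(k+\log(3J/\delta))\}.$$

In block $j=0,\ldots,J-1$, use $\lambda=1/4$, $\sigma=\sqrt2\,R\,2^{-j}$, and the preceding output (initially $\hat\mu_0$) as a fixed centre. With probability at least $1-\delta$, the last output is within $\sigma_0$ of $\mu$. On that event, Theorem 1 applies to a fresh run with this centre and $\sigma^2=2\sigma_0^2$.

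*Remark.* Means and variances can be learned together by applying the algorithm to $(x_1,\ldots,x_N,x_1^2,\ldots,x_N^2)'$. This requires finite fourth moments, as in [2], and a bound (A2) for the enlarged vector.

The next theorem shows that few genuine samples are lost.

**Theorem 2.** Assume (A1)–(A3). Let $\nu_t$ count the samples among the first $t$ that are rejected although they are not wrong. With probability at least $1-\delta$, for all $t\ge1$,

$$\nu_t\le5\lambda^2\big[K_t+(1+\tau^2/\sigma^2)(1+\log t)\big]+3\log(1/\delta).$$

Theorems 1 and 2 and the corollaries are proved in Appendix A.

Zones of the original shape behave differently.

**Theorem 3.** Let the class be normal with mean $\mu$ and covariance $I$. Use (4b) with $c_t=\hat\mu_{t-1}$, but replace (3) by an axis-parallel ellipsoid centred at $c_t$, whose semi-axes are any functions of the past. For each $0<\varepsilon<1$ there are wrong samples, within the standard case and with $\limsup K_t/t\le\varepsilon$ almost surely, such that the following holds. Almost surely, if $\hat\mu_t$ converges and the semi-axes have finite positive limits, then

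$$\|\lim_t\hat\mu_t-\mu\|\ge\varepsilon\sqrt N/3.$$

Finally, we drop all probabilistic assumptions, so that the opponent may know the future and choose the order of the samples. Fix a centre $c$, an integer $k\ge1$ and a number $B>0$, and put $z_s=X_s-c$. Call $z_1,\ldots,z_t$ *admissible* if some index set $\mathcal G$, omitting at most $k$ indices, satisfies $\sum_{s\in\mathcal G}z_sz_s'\preceq BI$.

Starting from $W_0=I$, accept $z_s$ if and only if

$$\|z_s\|^2\le B\quad\text{and}\quad z_s'W_{s-1}z_s\le2BN/k,\tag{6a}$$

and put

$$W_s=W_{s-1}+\frac{A_s}{2B}\,W_{s-1}^{1/2}z_sz_s'W_{s-1}^{1/2}.\tag{6b}$$

**Theorem 4.** (a) For every admissible sequence and every such $\mathcal G$, rule (6) rejects at most $3k$ samples, and

$$\sum_{s\le t}A_sz_sz_s'\preceq(3+\log N)^2B\,I,\qquad\Big\|\sum_{s\le t}A_sz_s-\sum_{s\in\mathcal G}z_s\Big\|\le(5+\log N)\sqrt{kB}.$$

(b) Let $N=(12L)^L$ for an integer $L\ge1$, and let $k$ be a multiple of $N$. Suppose that a deterministic supervisor decides irrevocably on arrival and rejects at most $3k$ samples of every admissible sequence. Then on some admissible sequence its accepted scatter has norm at least $LB/2$.

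For $B=\sigma^2t$, part (a) places the estimate (4b) within $(5+\log N)\sigma\sqrt{k/t}$ of the estimate made by a perfect supervisor. In part (b), $L$ has the order $\log N/\log\log N$. Theorems 3 and 4 are proved in Appendix B.

## 4. DISCUSSION

The zone of [1] widens along features in which the accepted samples are widely spread. The zone (3) narrows in directions of large spread. Wrong samples can move the mean far only by pushing in a common direction, and in doing so they use up the allowance in that direction. Nor can they close the zone cheaply, because one accepted sample at most halves the determinant of $D_t$. The supervisor therefore does not have to recognize the wrong samples, and a fixed $\lambda$ is enough.

The orders in Theorem 1 are optimal. For large $t$ the first term is already necessary for normal classes. For the second, the usual two-point argument applies. Compare the class concentrated at $0$ with the class that equals $\sigma v/\sqrt p$ with probability $p$ and $0$ otherwise, where $\|v\|=1$. Their means differ by $\sigma\sqrt p$.

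If $p=k/(2t)$ with $1\le k\le t$, replacing the first $k$ nonzero samples by $0$ makes the two streams identical with probability at least $1/2$. If $p=\log(1/\delta)/(2t)\le1/2$, they are identical with probability at least $\delta$ without any replacement.

The results have three limitations.

- The bound $\sigma$ must be supplied. Some information on the scale is unavoidable for a sub-Gaussian estimator that is not told $\delta$ [21].
- Optimality refers to classes restricted only through second moments. For normal classes, off-line methods can have smaller bias.
- Theorem 1 excludes opponents who know the future, whereas off-line results such as [6, 8, 9] allow them. Theorem 4 allows them at a logarithmic cost. Part (b) shows that some dependence on $N$ is then necessary for the scatter, but we have not shown this for the mean.

## 5. SUMMARY

We have studied a guard zone defined by the unused part of a variance allowance. Given a second-moment bound, and against wrong samples that do not anticipate the future, the resulting running mean has the optimal dimension-free error rate. Its leading term can be made arbitrarily close to that of fully supervised learning. It loses few genuine samples, and it converges strongly when the proportion of wrong samples tends to zero.

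Axis-parallel zones that settle to a nondegenerate limit can be forced to have a bias growing as $\sqrt N$. A second zone, supplied with bounds on the number of wrong samples and on the genuine scatter, handles arbitrary sequences with a logarithmic loss.

## APPENDIX A

In the lemmas and the proofs of Theorems 1 and 2, we rescale so that $\sigma=1$. Put

$$a=\lambda^{-2}\ge16,\qquad r=\tau^2+1,\qquad Y_t=X_t^\circ-c_t,\qquad Z_t=X_t-c_t.$$

Let $w_t$ be the indicator of $Z_t\ne Y_t$, and put $m_t=E_{t-1}Y_t$ and $M_t=E_{t-1}Y_tY_t'$. By (A2), $m_tm_t'\preceq M_t\preceq I$. Together with (A3), this gives $\operatorname{tr}M_t\le r$.

We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $x$ with probability at most $1/x$.

**Lemma 1.** For every input sequence, $D_t\succ0$ and $S_t\prec atI$ for all $t\ge1$. Moreover, the quantities

$$H_t=\operatorname{tr}(S_{t-1}D_t^{-1}),\qquad\Delta_t=-\log(1-A_tZ_t'D_t^{-1}Z_t)$$

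satisfy

$$\sum_{s\le t}\frac{H_s}{s}\le\sum_{s\le t}\Delta_s,\qquad\sum_{s\le t}\frac{H_s}{\sqrt s}\le2\sum_{s\le t}\sqrt s\,\Delta_s.\tag{A.1}$$

*Proof.* If $D_t\succ0$, rule (3) gives $A_tZ_tZ_t'\preceq D_t/2$. Hence $atI-S_t\succeq D_t/2\succ0$, and the first assertions follow by induction from $D_1=aI$.

Define the nonnegative numbers

$$V_t=-\log\det\Big(I-\frac{S_t}{at}\Big),\qquad U_t=-\log\det\Big(I-\frac{S_{t-1}}{at}\Big).$$

The determinant formula for a rank-one change gives $V_t=U_t+\Delta_t$. Also $U_1=H_1=0$.

For $t\ge2$, let $x_i$ be the eigenvalues of $S_{t-1}/(at)$, so that $0\le x_i<(t-1)/t$. Then

$$U_t=-\sum_i\log(1-x_i)\le\sum_i\frac{x_i}{1-x_i}=H_t,$$

$$V_{t-1}-U_t=-\sum_i\log\Big(1-\frac{x_i}{(t-1)(1-x_i)}\Big)\ge\frac{H_t}{t-1}.$$

The second line gives $V_t\le V_{t-1}-H_t/t+\Delta_t$. Since $\sqrt t-\sqrt{t-1}\le1/(2\sqrt{t-1})$, the two lines together give

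$$\sqrt t\,V_t\le\sqrt{t-1}\,V_{t-1}-\frac{H_t}{2\sqrt t}+\sqrt t\,\Delta_t.$$

Summing these inequalities, with $V_1=\Delta_1$ and $V_t\ge0$, proves (A.1). ∎

**Lemma 2.** Let $x_s\in[0,1]$ be adapted, $0<\kappa<1$ and $\ell>0$. With probability at least $1-e^{-\ell}$, for all $t$,

$$\sum_{s\le t}x_s\le\frac1{1-\kappa}\sum_{s\le t}E_{s-1}x_s+\frac\ell\kappa.$$

*Proof.* By convexity, $e^{\kappa x}\le1+(e^\kappa-1)x\le1+\kappa x/(1-\kappa)$ on $[0,1]$. Hence $\exp\{\kappa\sum x_s-\frac{\kappa}{1-\kappa}\sum E_{s-1}x_s\}$ is a supermartingale, and Ville's inequality applies. ∎

**Lemma 3.** For every real $y$, the function $\phi(y)=1+y+y^2/3$ satisfies $\phi(y)\ge1/4$ and $\phi(y)\ge\exp(y-y^2/6)$.

*Proof.* The minimum of $\phi$ is $\phi(-3/2)=1/4$. The second inequality, from [19], holds because $\log\phi(y)-y+y^2/6$ vanishes at $0$ and has derivative $y^3/(9\phi(y))$. ∎

*Proof of Theorem 1.* Put $\ell=\log(3/\delta)>1$ and $n_t=K_t+\ell$. Define

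$$q_s=Y_s'D_s^{-1}Y_s,\qquad p_s=E_{s-1}q_s,\qquad b_s=\min(2q_s,1),$$

$$\hat Y_s=Y_s\mathbf 1\{q_s\le1/2\},\qquad\hat m_s=E_{s-1}\hat Y_s.$$

The matrix $D_s$ is $\mathcal F_{s-1}$-measurable. We have $as\,D_s^{-1}=I+S_{s-1}D_s^{-1}$, and $S_{s-1}D_s^{-1}$ is positive semidefinite because its factors commute. Therefore

$$p_s=\operatorname{tr}(M_sD_s^{-1})\le\frac{r+H_s}{as}.\tag{A.2}$$

Since $-\log(1-q)\le2q\log2$ on $[0,1/2]$, and $\Delta_s\le\log2$ always,

$$\Delta_s\le(b_s+w_s)\log2.\tag{A.3}$$

When $w_s=0$ we have $A_sZ_s=\hat Y_s$. Hence

$$t(\hat\mu_t-\bar\mu_t)=\sum_{s\le t}(A_sZ_s-m_s)=\sum_{s\le t}w_sA_sZ_s+\sum_{s\le t}(\hat m_s-m_s)+G_t,\tag{A.4}$$

where $G_t=\sum_{s\le t}[(1-w_s)\hat Y_s-\hat m_s]$. We bound the three terms for all $t\le T$.

*Step 1: accepted wrong samples.* For a unit vector $v$, the Cauchy–Schwarz inequality gives $\sum w_sA_sv'Z_s\le(K_t\,v'S_tv)^{1/2}$. By Lemma 1,

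$$\Big\|\sum_{s\le t}w_sA_sZ_s\Big\|\le\sqrt{aTn_t}.\tag{A.5}$$

*Step 2: bias due to rejection.* Let $P_t=\sum_{s\le t}\sqrt s\,p_s$. Apply Lemma 2 to $x_s=\sqrt{s/T}\,b_s$, $s\le T$, with $\kappa=1/2$. Outside an event of probability at most $e^{-\ell}$,

$$\sum_{s\le t}\sqrt s\,b_s\le4P_t+2\ell\sqrt T\qquad(t\le T).$$

By (A.1)–(A.3) and $\sum_{s\le t}s^{-1/2}\le2\sqrt T$,

$$aP_t\le2r\sqrt T+2\log2\,\big(4P_t+(2\ell+K_t)\sqrt T\big).$$

As $8\log2<a/2$, it follows that $P_t\le(4r+6n_t)\sqrt T/a$.

Next, $M_s\preceq I$ and the Cauchy–Schwarz and Markov inequalities give

$$\|\hat m_s-m_s\|=\sup_{\|v\|=1}E_{s-1}\big[v'Y_s\mathbf 1\{q_s>1/2\}\big]\le\sqrt{2p_s}.$$

A further application of Cauchy–Schwarz yields

$$\sum_{s\le t}\|\hat m_s-m_s\|\le(4\sqrt T\,P_t)^{1/2}\le4\lambda\sqrt{Tr}+0.31\sqrt{aTn_t},\tag{A.6}$$

where we used $2\sqrt6/a<0.31$.

*Step 3: the squared lengths.* Since $D_s\preceq aTI$, we have $\|\hat Y_s\|^2\le aT/2$. Apply Lemma 2 to $x_s=2\|\hat Y_s\|^2/(aT)$, $s\le T$, whose conditional means sum to at most $2r/a$. Take $\kappa=\sqrt\ell/(\sqrt{2r/a}+\sqrt\ell)$. Outside a second event of probability at most $e^{-\ell}$,

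$$\sum_{s\le T}\|\hat Y_s\|^2\le\Theta:=\big(\sqrt{Tr}+\sqrt{aT\ell/2}\big)^2.\tag{A.7}$$

*Step 4: the term $G_t$.* For $\theta\in\mathbb R^N$, let

$$\Phi_t(\theta)=\prod_{s\le t}\phi(\theta'\hat Y_s)\exp(-\theta'\hat m_s-\theta'M_s\theta/3).$$

This is a nonnegative supermartingale, because

$$E_{s-1}\phi(\theta'\hat Y_s)\le1+\theta'\hat m_s+\theta'M_s\theta/3\le\exp(\theta'\hat m_s+\theta'M_s\theta/3).$$

Use the first bound of Lemma 3 when $w_s=1$ and the second when $w_s=0$. This gives, pathwise,

$$\Phi_t(\theta)\ge4^{-K_t}\exp(\theta'G_t-\theta'Q_t\theta/2),\tag{A.8}$$

where

$$Q_t=\frac13\sum_{s\le t}(1-w_s)\hat Y_s\hat Y_s'+\frac23\sum_{s\le t}M_s.$$

The first sum is dominated by $S_t$. Hence $\|Q_t\|\le(a+2)T/3\le\Lambda:=3aT/8$. When (A.7) holds, we also have $\operatorname{tr}Q_t\le\Theta/3+2Tr/3\le\Theta$.

For each integer $k\ge0$, define the constants

$$\ell_k=\ell+\log2+k\log8,\qquad\rho_k=\sqrt{\Lambda\Theta/(2\ell_k)}.$$

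Let $\Phi_t^{(k)}$ be the average of $\Phi_t(\theta)$ over the normal law with mean $0$ and covariance $I/\rho_k$. It is a nonnegative supermartingale starting at 1. By Ville's inequality and a union bound, outside a third event of probability at most $e^{-\ell}$,

$$\Phi_t^{(k)}\le2^{k+1}e^\ell\quad\text{for all }t\text{ and }k.$$

On the other hand, integrating (A.8) gives

$$\begin{aligned}\Phi_t^{(k)}&\ge4^{-K_t}\det(I+Q_t/\rho_k)^{-1/2}\exp\{\tfrac12G_t'(Q_t+\rho_kI)^{-1}G_t\}\\&\ge4^{-K_t}\exp\Big\{\frac{\|G_t\|^2}{2(\Lambda+\rho_k)}-\frac{\Theta}{2\rho_k}\Big\}.\end{aligned}$$

Comparing the two bounds at $k=K_t$, we obtain

$$\|G_t\|^2\le(\Lambda+\rho_k)(\Theta/\rho_k+2\ell_k)=\big(\sqrt\Theta+\sqrt{2\Lambda\ell_k}\big)^2.$$

Since $\ell>1$, we have $\ell_k\le n_t\log8$, so $\sqrt{2\Lambda\ell_k}\le1.25\sqrt{aTn_t}$. Thus

$$\|G_t\|\le\sqrt{Tr}+1.96\sqrt{aTn_t}.\tag{A.9}$$

*Step 5: conclusion.* The three exceptional events have total probability at most $\delta$. Outside them, (A.4)–(A.6) and (A.9) give

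$$t\|\hat\mu_t-\bar\mu_t\|\le(1+4\lambda)\sqrt{Tr}+3.27\sqrt{aTn_t}.$$

Finally, $\sqrt r\le\tau+1$ and $(1+4\lambda)\sqrt T\le\frac12\sqrt{aTn_t}$. This proves (5). ∎

*Proof of Corollary 1.1.* Substitute $T=t$ and $\lambda=\gamma^{1/4}$ in (5). ∎

*Proof of Corollary 1.2.* For each $j\ge0$, apply Theorem 1 with $T=2^j$ and $\delta=(j+2)^{-2}$. By the Borel–Cantelli lemma, almost surely only finitely many of these bounds fail. For large $t$, use $j=\lceil\log_2t\rceil$. Then $T<2t$ and $\log(3/\delta)=O(\log\log t)$. Divide (5) by $t$ and note that $4\sqrt2<6$. ∎

*Proof of Corollary 1.3.* By (A2), $\|\Sigma\|\le\sigma^2$ and $\|c_t-\mu\|\le\sigma$. Apart from finitely many wrong terms, $S_t$ is therefore dominated by

$$2\sum_{s\le t}(X_s^\circ-\mu)(X_s^\circ-\mu)'+2t\sigma^2I.$$

The strong law gives $\limsup\|S_t\|/t\le4\sigma^2$, so eventually $D_t\succeq8\sigma^2tI$. Finite second moments also give $\|X_t^\circ-c_t\|^2=o(t)$ almost surely. Hence (3) holds for all large $t$. The sums defining the two averages then differ in only finitely many terms. ∎

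*Proof of Corollary 1.4.* Put $R_j=R2^{-j}$, so that $R_j>\sigma_0$ for $j<J$. If the centre of block $j$ is within $R_j$ of $\mu$, then (A2) holds in that block. Apply Theorem 1 conditionally on the earlier blocks. With conditional probability at least $1-\delta/J$, the output has error at most

$$\frac{2\tau}{\sqrt{n_0}}+16\sqrt2\,R_j\sqrt{\frac{k+\log(3J/\delta)}{n_0}}\le\frac{\sigma_0}{4}+\frac{R_j}{4}\le R_{j+1}.$$

Induction on $j$ completes the proof, since $R_J\le\sigma_0$. ∎

*Proof of Theorem 2.* Put $F_t=\sum_{s\le t}b_s$, so that $\nu_t\le F_t$. By Lemma 2 with $\kappa=1/2$, with probability at least $1-\delta$,

$$F_t\le4\sum_{s\le t}p_s+2\log(1/\delta)\quad\text{for all }t.$$

By (A.1)–(A.3),

$$\sum_{s\le t}p_s\le\lambda^2\big[r(1+\log t)+(F_t+K_t)\log2\big].$$

Since $4\lambda^2\log2<1/5$, solving for $F_t$ gives the stated bound. ∎

## APPENDIX B

*Proof of Theorem 3.* At each stage, independently with probability $\varepsilon$, present $c_t+|X_t^\circ-c_t|$, with absolute values taken coordinatewise. Otherwise present $X_t^\circ$. This replacement does not affect acceptance by an axis-parallel ellipsoid centred at $c_t$.

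Write $e=c_t-\mu$, and let $d$ be the vector of semi-axes. Let $Y$ be normal with mean $-e$ and covariance $I$, and let $A$ be the indicator of $\sum_iY_i^2/d_i^2\le1$. Given all the $|Y_j|$, the mean of $Y_i$ is $-|Y_i|\tanh(e_i|Y_i|)$. Hence $E_{t-1}[A_t(X_t-c_t)]$ has coordinates

$$h_i(e,d)=\varepsilon E[|Y_i|A]-(1-\varepsilon)E[|Y_i|\tanh(e_i|Y_i|)A],$$

which are continuous in $(e,d)$ for positive $d$.

We have $\hat\mu_t-\hat\mu_{t-1}=A_t(X_t-c_t)/t$. On the event in the theorem, these increments have conditional second moments $O(t^{-2})$, so the sum of their martingale parts converges almost surely. Thus $\sum_t h(c_t-\mu,d_t)/t$ converges too. By continuity, $h=0$ at the limit $(e,d)$.

At this limit $E[|Y_i|A]>0$. Therefore $e_i>0$, and $\tanh x\le x$ for $x\ge0$ gives

$$\varepsilon E[|Y_i|A]\le e_iE[Y_i^2A].$$

The probability of acceptance given $|Y_i|$ is nonincreasing in $|Y_i|$. Chebyshev's association inequality, applied under the law weighted by $|Y_i|$, yields

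$$\frac{E[Y_i^2A]}{E[|Y_i|A]}\le\frac{EY_i^2}{E|Y_i|}\le(1+e_i^2)\sqrt{\pi/2}.$$

So either $e_i>1$ or $e_i\ge\varepsilon/\sqrt{2\pi}$. In both cases $e_i\ge\varepsilon/3$, and this holds for every $i$. ∎

*Proof of Theorem 4(a).* Put $y_s=z_s/\sqrt{2B}$ and $g_s=y_s'W_{s-1}y_s$. The matrices $W_s$ increase in the order $\preceq$, so

$$\sum_{s\in\mathcal G}g_s\le\operatorname{tr}\Big(W_t\sum_{s\in\mathcal G}y_sy_s'\Big)\le\tfrac12\operatorname{tr}W_t.$$

Also $\operatorname{tr}W_t=N+\sum_sA_sg_s$. Each accepted sample has $g_s\le N/k$, so those outside $\mathcal G$ contribute at most $N$ to this sum.

Every sample in $\mathcal G$ passes the length test, and is therefore rejected only if $g_s>N/k$. If $\nu$ of them are rejected, then

$$\operatorname{tr}W_t+\nu N/k\le2N+\tfrac12\operatorname{tr}W_t.$$

As $\operatorname{tr}W_t\ge N$, this gives $\nu\le3k/2$ and $W_t\preceq4NI$. In all, at most $5k/2$ samples are rejected.

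To bound the scatter, fix a unit vector $v$. For $x>0$, put

$$u_s=A_sW_{s-1}^{1/2}y_s,\qquad f_s(x)=v'(W_{s-1}+xI)^{-1}u_s.$$

The identity $W^{-1/2}=\pi^{-1}\int_0^\infty(W+xI)^{-1}x^{-1/2}\,dx$ gives

$$A_sv'y_s=\frac1\pi\int_0^\infty f_s(x)\,x^{-1/2}\,dx.\tag{B.1}$$

We have $W_s=W_{s-1}+u_su_s'$ and $u_s'(W_{s-1}+xI)^{-1}u_s\le A_s\|y_s\|^2\le1/2$. By the Sherman–Morrison formula,

$$f_s(x)^2\le\tfrac32\,v'\big[(W_{s-1}+xI)^{-1}-(W_s+xI)^{-1}\big]v.$$

The right-hand side telescopes, so

$$\sum_{s\le t}f_s(x)^2\le\frac32\Big(\frac1{1+x}-\frac1{4N+x}\Big)\le\frac32\min\Big\{1,\frac1x,\frac{4N}{x^2}\Big\}.$$

Apply Minkowski's integral inequality to (B.1), splitting the integral at $1$ and $4N$:

$$\Big(\sum_{s\le t}A_s(v'z_s)^2\Big)^{1/2}\le\frac{\sqrt{3B}}{\pi}\,(4+\log4N)\le(3+\log N)\sqrt B.$$

This is the scatter bound.

The difference $\sum_sA_sz_s-\sum_{\mathcal G}z_s$ consists of at most $k$ accepted samples outside $\mathcal G$, minus at most $3k/2$ rejected samples inside it. By Cauchy–Schwarz in each direction, its norm is at most

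$$(3+\log N)\sqrt{kB}+\sqrt{3kB/2}\le(5+\log N)\sqrt{kB}.\qquad∎$$

*Proof of Theorem 4(b).* Put $j_i=(12L)^{L-i}$ and $n_i=12k/j_i$, which are integers for $0\le i\le L$. Initially all $j_0=N$ coordinate axes are *active*.

In round $i=0,\ldots,L-1$, present along each of the $j_i$ active axes a batch of $n_i$ vectors of squared length $B/n_i$. After the round, $j_{i+1}$ of these axes will be kept active.

The sequence is admissible at the end of every round. Indeed, let $\mathcal G$ consist of the most recent batch on each axis. Its scatter is $BI$, and after round $i$ the number of omitted samples is

$$\sum_{l<i}j_{l+1}n_l=ik/L\le k.$$

The supervisor has therefore rejected at most $3k$ samples. Hence at most $6k/n_i=j_i/2$ batches of round $i$ have more than half of their members rejected. Since $j_{i+1}\le j_i/2$, we can keep active $j_{i+1}$ axes on which at least half of the batch was accepted.

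After $L$ rounds one axis remains active. It has received accepted scatter at least $B/2$ in every round, and so at least $LB/2$ in all. ∎
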